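# Exact Control of Linear Systems by Averaging the Controls of Stochastic Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system is the mean of i.i.d. random modes drawn from a known compact set. Each run of sampled modes is steered exactly, and the resulting inputs are averaged, each with a weight computed from its own run. We determine when this average can be made to converge to an exact steering input for the unknown system, whatever the law of the modes. We assume that the runs can be steered, which is necessary. In continuous time, and in discrete time with invertible modes, positive weights can be used if and only if every system in the *convex hull* of the modes is controllable. Equal weights can be used if and only if every system in their *complex affine hull* is controllable. We find the exact exponential rate at which the best weights approach equality as the horizon grows. For singular modes, the analogous results hold for steering to the origin. When the convex hull is controllable, we bound the horizon with optimal dependence on a condition number. We also treat independently sampled columns, and show that the equal-weight problem is undecidable for polynomial systems.

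**Keywords:** Sample reachability, stochastic ensemble system, control averaging, systems over rings.

## 1 Introduction

A system that is too large or too uncertain to handle directly can often be sampled. One may then solve a control problem for each sampled system and average the answers. This is attractive because the problems are solved independently, and only inputs need to be collected. However, a steering input depends nonlinearly on the system. The average is therefore usually biased, and more runs do not remove the bias.

**Literature Review.** Mandal, Khajenejad and Martínez [1] proposed this approach under the name of stochastic ensemble systems. They showed that sample controls can be averaged when the horizon is one step and the input matrix is known. They noted that a sampled input matrix causes difficulties, and left open the multi-step, continuous-time and nonlinear cases. Their problem differs from ensemble control [2] and averaged control [3, 4], where all systems receive the same input. It also differs from randomized time-splitting [5], where the error vanishes only as the switching becomes infinitely fast.

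The closest tool is determinantal averaging, due to Dereziński and Mahoney [6]. It removes the bias of an inverse for sums of fixed rank-one matrices with independent coefficients; see [7] for the wider class of determinant-preserving matrices. Our modes have an arbitrary law, so determinants need not be unbiased.

We also draw on three older ideas. Polynomial steering inputs are governed by a Hautus test at complex parameter values [8, 9]. Polynomials in a mean have unbiased estimators [10]. Positive polynomials have positive estimators, a fact used through Pólya's theorem to simulate rational functions of an unknown law [11, 12]. None of these provides inputs that steer both the individual runs and, on average, the unknown system.

**Contributions.** We solve the multi-step and continuous-time problems for i.i.d. modes, with both system matrices sampled. In discrete time, the general results require invertible modes or the origin as target; Section 5.3 shows that some restriction is needed. Under sample reachability, we

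i) characterize exact averaging with positive weights and with equal weights (Theorem 3.1);

ii) identify the exact exponential rate at which positive weights can approach equality (Theorem 3.1);

iii) bound the horizon when the convex hull is controllable, with optimal dependence on conditioning and accuracy (Theorem 3.2).

For the column sampling scheme of [1], we give sufficient conditions that allow singular modes and arbitrary targets together, and a simple condition that rules out equal weights (Theorem 4.1). Finally, no algorithm decides the equal-weight problem for polynomial systems (Proposition 5.1).

The main step is Lemma 3.5. It corrects the error of every run by an input of mean zero, so that the correction does not affect the average.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mu\|$ for the total variation of a complex measure. The pseudoinverse and adjugate of $X$ are $X^\dagger$ and $\operatorname{adj}X$. The operator $\operatorname{Sym}$ averages a function over all permutations of its arguments.

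## 2 Problem Formulation

Let $\mathcal M$ be a known nonempty compact set of *modes* $a=(A_a,B_a)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$. Modes are drawn independently from an unknown Borel probability law $P$ on $\mathcal M$. Their mean $\theta(P)=(A,B)$ defines the *true system*

$$x(k+1)=Ax(k)+Bu(k). \tag{2.1}$$

**Definition 2.1** *(Run).* A run of horizon $K$ is a sequence $w=(a_0,\dots,a_{K-1})\in\mathcal M^K$, with dynamics

$$\hat x(k+1)=A_{a_k}\hat x(k)+B_{a_k}\hat u(k). \tag{2.2}$$

We write $\hat x(K)=\Psi(w)\hat x(0)+G(w)\hat u$. •

The matrices $\Psi$ and $G$ are affine in each mode. We abbreviate $G(\theta):=[A^{n-1}B,\dots,AB,B]$.

In continuous time, a duration $T>0$ is fixed and the true system is $\dot x=Ax+Bu$. A run uses mode $a_k$ on $[kh,(k+1)h)$, where $h=T/K$, and inputs lie in $L^2$. We call such an interval, or one discrete step, a *slot*. There are three settings for the endpoints $e=(x_0,x_f)$:

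- **(CT)** continuous time, arbitrary endpoints;
- **(DT)** discrete time, every $A_a$ invertible, arbitrary endpoints;
- **(DT0)** discrete time, arbitrary modes, $x_f=0$.

**Definition 2.2** *(Averaging rule).* A rule of horizon $K$ consists of a real weight $\alpha(w)$ and a linear map $U(w)$, both bounded and Borel in $w$. For all endpoints, the input $U(w)e$ must steer the run $w$ from $x_0$ to $x_f$.

The rule is *convex* if $\alpha>0$, and *uniform* if $\alpha\equiv1$. It is *exact at $P$* if $\mathbb E\alpha\ne0$ and, for all endpoints,

$$u_P:=\mathbb E[\alpha U]\,e\,/\,\mathbb E\alpha$$

steers the true system from $x_0$ to $x_f$. It is *exact* if it is exact at every $P$. •

For independent runs $w^1,w^2,\dots$, the law of large numbers gives

$$u^{(S)}:=\frac{\sum_{\sigma\le S}\alpha(w^\sigma)U(w^\sigma)e}{\sum_{\sigma\le S}\alpha(w^\sigma)}\longrightarrow u_P\quad\text{almost surely}. \tag{2.3}$$

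Convex rules thus have normalized weights in the simplex, as required in [1]. The limit is unchanged if each run uses its own i.i.d. unbiased sample of $e$, independent of the modes.

The next assumption is clearly necessary for any rule to exist. In (DT) it is pathwise controllability [13].

**Assumption 2.1** *(Sample reachability).* In (CT), every mode is controllable, and we put $N=1$. In (DT), there is $N$ such that $G(v)$ has rank $n$ for all $v\in\mathcal M^N$. In (DT0), there are $N$ and a bounded Borel $F$ with $\Psi(v)+G(v)F(v)=0$ for all $v\in\mathcal M^N$.

In (CT) and (DT), compactness makes the minimum-energy inputs over $N$ slots bounded and continuous in the modes. In all settings, $F(v)x$ denotes an input that steers $x$ to $0$ along $v$.

**Problem 2.1.** Under Assumption 2.1, characterize the existence of exact convex and exact uniform rules, and determine how nearly equal the weights can be.

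**Remark 2.1** *(Source of the difficulty).* If $\hat u(k)$ depended only on $a_0,\dots,a_{k-1}$, taking expectations in (2.2) would give (2.1). Exact steering generally forces $\hat u(k)$ to depend on the present and future modes. The expectations then no longer factor. •

## 3 Control using Weighted Averages

### 3.1 An Obstruction from Complex Systems

Let $\mathcal H$ be the complex affine hull of $\mathcal M$. Let $\mathcal Z_0$ consist of the pairs $(A,B)\in\mathcal H$ such that

$$\operatorname{rank}[\lambda I-A,\ B]<n\quad\text{for some }\lambda\in\mathbb C,$$

where in (DT0) we require $\lambda\neq0$. Let $\mathcal Z$ be the closure of $\mathcal Z_0$.

In (CT) and (DT), $\mathcal Z=\mathcal Z_0$ is the set of uncontrollable pairs in $\mathcal H$. In every setting $\mathcal Z_0$ is constructible, by Chevalley's theorem, and invariant under conjugation. Hence $\mathcal Z$ is the common zero set in $\mathcal H$ of finitely many real polynomials.

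For a complex Borel measure $\mu$ on $\mathcal M$, put $\theta(\mu)=\int a\,d\mu$. Define

$$\nu:=\min\{\|\mu\|:\ \mu(\mathcal M)=1,\ \theta(\mu)\in\mathcal Z\}, \tag{3.1}$$

with $\nu=\infty$ if $\mathcal Z=\varnothing$. The minimum is attained by weak-* compactness. A measure of mass one and norm one is a probability measure. Thus $\nu=1$ if and only if $\mathcal Z$ meets $\operatorname{conv}\mathcal M$.

**Lemma 3.1** *(Vanishing of the mean weight).* Let $(\alpha,U)$ be an exact rule of horizon $K$. If $\mu(\mathcal M)=1$ and $\theta(\mu)\in\mathcal Z$, then $\int\alpha\,d\mu^{\otimes K}=0$.

*Proof.* For $\mu$ of mass one, put $q(\mu)=\int\alpha\,d\mu^{\otimes K}$ and $y(\mu)=\int\alpha U\,d\mu^{\otimes K}$. When $\mu$ is a probability measure, $y(\mu)e$ steers $\theta(\mu)$ from $q(\mu)x_0$ to $q(\mu)x_f$.

A general $\mu$ is a finite combination $\sum z_iP_i$ of probability measures, with $\sum z_i=1$. Both sides of the steering identity are entire in $z$ and agree on the real simplex. The identity therefore holds for $\mu$.

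If $\theta(\mu)\in\mathcal Z_0$, take a row vector $\eta\ne0$ with $\eta A=\lambda\eta$ and $\eta B=0$. The identity gives

$$q(\mu)\,(\eta x_f-\lambda^K\eta x_0)=0$$

for all endpoints, with $e^{\lambda T}$ replacing $\lambda^K$ in (CT). Hence $q(\mu)=0$.

If $\theta(\mu)$ is a limit of points of $\mathcal Z_0$, those points are the means of measures $\mu_j$ of mass one with $\|\mu_j-\mu\|\to0$. To obtain them, perturb $\mu$ on a fixed affine basis contained in $\mathcal M$. Continuity gives $q(\mu)=0$. ∎

### 3.2 Certificates

A *statistic of order $D$* is a bounded Borel function of $D$ independent modes. It is *centered* if its expectation is zero for every $P$. Samples are *fresh* if they are independent of those already in use.

We use one fact repeatedly. For continuous $\varphi$, a polynomial of degree $j$ in $\mathbb E\varphi(a)$ is the expectation of a continuous statistic of order $j$. To construct it, evaluate the factors of each monomial at distinct samples.

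Put $L=1$ in (CT) and $L=n$ in (DT). In (DT0), $L\ge n$ is an integer to be chosen.

**Definition 3.1** *(Certificate).* A certificate is a real statistic $(\beta,V)$, with $\beta$ scalar and $V$ made of $m\times n$ blocks $V_{n-1},\dots,V_0$, such that for every $P$

$$G(\theta)\,\mathbb EV=\sum_{j<n}A^jB\,\mathbb EV_j=(\mathbb E\beta)\,J. \tag{3.2}$$

Here $J=I$ in (CT) and (DT), and $J=A^L$ in (DT0). •

Certificates can be added, symmetrized, and multiplied by scalar statistics of fresh samples. In (DT0), multiplying $V$ on the right by a fresh $A_a$ increases $L$ by one.

The next lemma adapts the standard argument for systems over rings [8, 9].

**Lemma 3.2** *(Polynomial certificates).* Let $q$ be a real polynomial that vanishes on $\mathcal Z$. For some $l\ge1$, and some $L$ in (DT0), there is a continuous certificate with $\mathbb E\beta=q(\theta)^l$.

*Proof.* Put $\pi=\lambda q(\theta)$ in (DT0), and $\pi=q(\theta)$ otherwise. On $\mathbb C\times\mathcal H$, this polynomial vanishes at the common zeros of the maximal minors of $[\lambda I-A,B]$. The Nullstellensatz and Cramer's rule give $l\ge n$ and polynomial matrices $X,W$ with

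$$\pi^lI=(\lambda I-A)X(\lambda,\theta)+BW(\lambda,\theta).$$

Taking real parts of coefficients, we may assume that they are real.

Apply the substitution $\sum_j\lambda^jC_j\mapsto\sum_jA^jC_j$. It annihilates the first term on the right. We get $q^lJ=\sum_jA^jBW_j(\theta)$, with $L=l$ in (DT0). The Cayley–Hamilton theorem reduces the sum to $j<n$. Now replace $q^l$ and the $W_j$ by their unbiased statistics. ∎

The statistic $\beta$ will become the weight. We next bring it as close to one as Lemma 3.1 permits.

**Lemma 3.3** *(Nearly constant certificates).* There is a choice of $L$ such that, for every $\rho>1/\nu$ and all large $j$, some certificate of order $j$ satisfies $\sup|\beta-1|<\rho^j$.

*Proof.* By Lemma 3.2, there are symmetric continuous certificates $(\beta^i,V^i)$, $i=1,\dots,r$, whose polynomials $q_i=\mathbb E\beta^i$ have common zero set $\mathcal Z$. We may give them a common order $D\ge1$ and a common $L$. By their construction, $\int\beta^i\,d\mu^{\otimes D}=q_i(\theta(\mu))$ for every complex $\mu$ of mass one.

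Let $\mathcal S_j$ be the space of continuous symmetric complex functions on $\mathcal M^j$, with the supremum norm, and let $\mathcal S_0=\mathbb C$. The $\ell^1$ direct sum $\mathcal S=\bigoplus_j\mathcal S_j$ is a commutative unital Banach algebra under

$$f*g=\operatorname{Sym}(f\otimes g).$$

Let $\mathcal I$ be the closed ideal generated by the $\beta^i$. It is proper because $D\geq 1$. Let $\mathbf 1\in\mathcal S_1$ be the constant function. We bound its spectral radius in $\mathcal S/\mathcal I$.

Let $\chi$ be a character of $\mathcal S$ that vanishes on $\mathcal I$. On $\mathcal S_1$, it is integration against a measure $\mu$ with $\|\mu\|\le1$. Products of $j$ elements of $\mathcal S_1$ span a dense subspace of $\mathcal S_j$, by the Stone–Weierstrass theorem. Hence $\chi(f)=\int f\,d\mu^{\otimes j}$ on $\mathcal S_j$.

Put $t=\chi(\mathbf 1)=\mu(\mathcal M)$. If $t\neq0$, then

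$$0=\chi(\beta^i)=t^Dq_i(\theta(\mu/t))\quad\text{for all }i.$$

So $\mu/t$ is feasible in (3.1), and $|t|\le1/\nu$. The spectral radius is therefore at most $1/\nu$.

By Gelfand's formula, $\operatorname{dist}(\mathbf 1^{*j},\mathcal I)<\rho^j$ for large $j$. Sums $\sum_ic_i*\beta^i$ are dense in $\mathcal I$, and projection onto $\mathcal S_j$ does not increase norms. Thus there are $c_i\in\mathcal S_{j-D}$ with

$$\sup\Big|1-\sum_ic_i*\beta^i\Big|<\rho^j.$$

Replace the $c_i$ by their real parts. Then $\sum_ic_i*(\beta^i,V^i)$ is the required certificate. ∎

### 3.3 From Certificates to Averaging Rules

A certificate gives an input with the right mean, but this input misses the target in individual runs. We must remove those errors without changing the mean.

In (CT) and (DT), let $\Phi_a$ be the transition matrix of mode $a$ over one slot, and put $\bar\Phi=\mathbb E\Phi_a$. What follows also applies to the time-reversed ensemble, whose transition matrices are the inverses.

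Let $\mathcal N$ be the vector space of functions of $P$ of the form

$$\sum_{i<n}\bar\Phi^{\,i}\;\mathbb E[\Phi_a\,\zeta_i(a,s)], \tag{3.3}$$

where $s$ is a list of samples independent of $a$, and each $\zeta_i$ is a centered vector statistic. This space has two properties.

First, $\bar\Phi\mathcal N\subset\mathcal N$. Indeed, Cayley–Hamilton writes $\bar\Phi^j$ as a combination of $I,\dots,\bar\Phi^{n-1}$. Its coefficients are polynomials of degree at most $j$ in the entries of $\bar\Phi$. Their unbiased statistics, evaluated at fresh samples, can be absorbed into the $\zeta_i$.

Second, let $g$ be a vector statistic, and let $b_1,\dots,b_j$ be any of its samples, with repetition allowed. Then

$$\mathbb E[\Phi_{b_j}\cdots\Phi_{b_1}g]-\bar\Phi^{\,j}\,\mathbb Eg\in\mathcal N. \tag{3.4}$$

For $j=1$, write $g=g(a,s)$ with $a=b_1$. Take $\zeta_0=g(a,s)-g(a',s)$ with $a'$ fresh. The general case follows by induction from the first property.

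The state and input of a run will be zero during a block of slots. We call the modes of those slots *spare samples*. They can be used in computations without affecting the dynamics.

**Lemma 3.4** *(Correction by a centered input).* In (CT) or (DT), let the state $r$ after $L$ slots be a statistic of $a_0,\dots,a_{L-1}$ and spare samples. Suppose that $\mathbb Er\in\mathcal N$. Given enough spare samples, a centered input on the next $2N+n$ slots steers $r$ to zero in every run.

*Proof.* Put $t=L+N+n$. With zero input, the state after $t$ slots has mean $\bar\Phi^{N+n}\mathbb Er\in\mathcal N$. Write its negative in the form (3.3), with $s$ spare.

For each $i<n$, put $k=t-1-i$. On slots $k-N,\dots,k-1$, add the minimum-energy input that steers $0$ to $\zeta_i(a_k,s)$. This input is a linear map, depending only on the modes of those slots, applied to an independent centered vector. It is therefore centered.

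Its contribution to the state after $t$ slots is $\Phi_{a_{t-1}}\cdots\Phi_{a_k}\zeta_i(a_k,s)$. The mean of this contribution is the $i$th term of (3.3).

The total state $r'$ after $t$ slots is now centered. It is independent of the next $N$ modes $v$. So $F(v)r'$ is centered, and it steers $r'$ to zero. ∎

**Lemma 3.5** *(Lifting a certificate).* Let Assumption 2.1 hold. There is $K_0=O(L+N+n)$ with the following property. Let $(\beta,V)$ be a certificate of order $D$ with $\inf|\beta|>0$. Let $K\ge D+K_0$, and in (CT) let also $K\ge3T\max_a\|A_a\|$. Then there is a rule of horizon $K$, with weight $\beta$, that is exact at every $P$ with $\mathbb E\beta\ne0$.

*Proof.* Evaluate the certificate at spare samples. Put $q=\mathbb E\beta$ and $\bar V_j=\mathbb EV_j$. We construct an input $Y$ such that

- $Y$ steers every run from $\beta x_0$ to $\beta x_f$;
- $\mathbb EY$ steers the true system from $qx_0$ to $qx_f$.

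It suffices to do so for a basis of endpoints and extend linearly. Then $\alpha=\beta$ and $Ue=Y/\beta$ prove the lemma.

Every run will go to zero, rest there during the spare slots, and then go to its target. In (DT0), the last phase is absent.

*Departure in discrete time.* In (DT0), apply $\tilde u(L-1-j)=-V_jx_0$ for $j<n$, and zero at earlier times. In (DT), use $-V_j\Psi(v')x_0$ instead, where $v'$ consists of $n$ fresh spare samples. By (3.2), $\mathbb E\tilde u$ steers $qx_0$ to zero in the true system.

The pair $(\beta,\tilde u)$ is independent of the first $L$ modes. Hence the state $r$ of the run after $L$ steps is centered. Apply the centered input $F(v)r$, where $v$ lists the next $N$ modes.

*Arrival in (DT).* Apply $\tilde u=Vx_f$ on the last $n$ steps, whose modes we denote by $v$. Its mean steers the true system from $0$ to $qx_f$. Running backwards from $\beta x_f$, the state at time $K-n$ is

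$$r=\Psi(v)^{-1}d,\qquad d=\beta x_f-G(v)Vx_f.$$

The statistic $d$ is centered. Applying (3.4) to the reversed ensemble gives $\mathbb Er\in\mathcal N$. Lemma 3.4, in reversed time, supplies a centered input that connects $0$ to $r$.

*Departure in (CT).* Let $\psi$ be smooth on $[0,h]$, equal to one near $0$ and to zero near $h$. Define

$$\xi(t)=\psi(t)\sum_{j\le n}\frac{(tA)^j}{j!}x_0,\qquad g=\dot\xi-A\xi,$$

$$\bar u=\sum_{j<n}\bar V_j\,g^{(j)},\qquad \bar x=q\xi+\sum_{0\le i<j<n}A^{j-1-i}B\bar V_j\,g^{(i)}.$$

Telescoping and (3.2) give

$$\dot{\bar x}-A\bar x=qg+\sum_{j<n}\big(B\bar V_jg^{(j)}-A^jB\bar V_jg\big)=B\bar u.$$

The function $g$ vanishes to order $n$ at $0$, and identically near $h$. Thus $\bar x(0)=qx_0$ and $\bar x(h)=0$.

In these formulas, replace $(q,\bar V)$ by $(\beta,V)$. Replace each monomial in $\theta$ by an unbiased statistic of fresh spare samples. We obtain $\tilde x,\tilde u$ with means $\bar x,\bar u$, and with $\tilde x(0)=\beta x_0$ and $\tilde x(h)=0$.

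Apply $\tilde u$ in the first slot, whose mode is $a$. The run reaches

$$r=\int_0^he^{(h-t)A_a}d(t)\,dt,\qquad d=A_a\tilde x+B_a\tilde u-\dot{\tilde x},$$

and each $d(t)$ is centered. We show that $\mathbb Er\in\mathcal N$.

Let $b$ be a fresh sample. Put $C=\operatorname{diag}(A_a,A_b)$ and $X=e^{hC}-I$. Since $\|hC\|\le1/3$, we have $\|X\|<1/2$. For $0\le\tau\le h$,

$$e^{\tau C}=\frac1{2\pi i}\oint_{|z|=3/4}(1+z)^{\tau/h}\,\frac{\operatorname{adj}(zI-X)}{\det(zI-X)}\,dz.$$

The adjugate is a polynomial in $X$ of degree less than $2n$, with coefficients continuous in $(z,X)$. Taking real parts, we obtain continuous real functions $c_j(a,b,\tau)$ with

$$e^{\tau A_a}=\sum_{j<2n}c_j\Phi_a^j,\qquad e^{\tau A_b}=\sum_{j<2n}c_j\Phi_b^j.$$

Put $g_j=\int_0^hc_j(a,b,h-t)\,d(t)\,dt$. Independence gives $\mathbb E[e^{(h-t)A_b}d(t)]=0$, so

$$\mathbb Er=\sum_{j<2n}\big(\mathbb E[\Phi_a^jg_j]-\mathbb E[\Phi_b^jg_j]\big).$$

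By (3.4), both expectations in the $j$th summand equal $\bar\Phi^j\mathbb Eg_j$ modulo $\mathcal N$. Hence $\mathbb Er\in\mathcal N$, and Lemma 3.4 applies.

*Arrival in (CT).* Reverse time. The modes become $(-A_a,-B_a)$, and $\beta$ with the blocks $(-1)^{j+1}V_j$ is a certificate for them. The departure construction applies.

*Number of slots.* Each of the two active phases occupies at most $L+2N+n$ slots. The $D$ samples of the certificate are never duplicated, and different summands may share their fresh samples. All auxiliary polynomials have degree $O(L+N+n)$, independently of $h$. So $D+O(L+N+n)$ spare samples suffice. ∎

We can now solve Problem 2.1. Let $\varepsilon_K$ be the infimum of $\sup|\alpha-1|$ over exact convex rules of horizon $K$. Set $\varepsilon_K=1$ if there are none.

**Theorem 3.1** *(Characterization of exact averaging).* In each of (CT), (DT) and (DT0), under Assumption 2.1, the following hold.

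(a) An exact convex rule exists if and only if $\mathcal Z\cap\operatorname{conv}\mathcal M=\varnothing$.

(b) An exact uniform rule exists if and only if $\mathcal Z=\varnothing$.

(c) For every $K$ we have $\varepsilon_K\ge\nu^{-K}$, and
$$\lim_{K\to\infty}\varepsilon_K^{1/K}=1/\nu.$$

(d) Suppose $\mathcal Z\cap\mathcal M=\varnothing$, which is automatic in (CT) and (DT). Then a single rule with signed weights is exact at every $P$ with $\theta(P)\notin\mathcal Z$.

*Proof.* Necessity in (a) and (b) is immediate from Lemma 3.1. If $\mu$ attains (3.1), the same lemma shows that every exact rule satisfies

$$1=\Big|\int(\alpha-1)\,d\mu^{\otimes K}\Big|\le\nu^K\sup|\alpha-1|.$$

This is the lower bound in (c). If $\nu=1$, there is no exact rule, and (c) holds by convention.

Suppose $\nu>1$, and take $1/\nu<\rho<1$. For all large $K$, Lemmas 3.3 and 3.5 give an exact rule with $\sup|\alpha-1|<\rho^{K-K_0}<1$. This proves (a) and (c). If $\mathcal Z=\varnothing$, Lemma 3.2 with $q=1$ gives a certificate with $\beta\equiv1$. Lifting it proves (b).

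For (d), let $q$ be the sum of squares of real polynomials defining $\mathcal Z$. Take its certificate from Lemma 3.2, with samples $b_1,\dots,b_D$. Let $\operatorname{sgn}(b,b')\in\{-1,0,1\}$ compare two modes lexicographically. Add to $\beta$ the centered statistic

$$(1+\sup|\beta|)\sum_{i=1}^{D-1}3^i\operatorname{sgn}(b_i,b_{i+1}).$$

If the samples are not all equal, the new $\beta$ has modulus at least one. If they all equal $a$, it equals $q(a)^l$, which is bounded away from zero on $\mathcal M$. Lemma 3.5 now applies. ∎

Thus a complex uncontrollable system, which no sampling law can produce, prevents equal weights at every horizon. Those that attain the minimum in (3.1) determine how unequal the weights must be.

**Remark 3.1** *(Generic ensembles).* The uncontrollable pairs form a complex variety of codimension $m$ (cf. [9]). For $s$ generic modes in (CT) or (DT), Assumption 2.1 holds, and part (b) shows that equal weights are possible exactly when $s\le m$. •

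### 3.4 Horizon and Variance

Theorem 3.1(c) is asymptotic. For an explicit bound, let

$$M=\max_{v\in\mathcal M^n}\|G(v)\|_F,\qquad \delta=\min_{\theta\in\operatorname{conv}\mathcal M}\sigma_n(G(\theta)),\qquad\kappa=M^2/\delta^2,$$

where $\sigma_n$ is the $n$th singular value. In (CT), $G$ is the same algebraic expression as in discrete time. Note that $\delta>0$ if and only if every system in the convex hull is controllable.

**Theorem 3.2** *(Sufficient horizon).* Let Assumption 2.1 hold, with $\delta>0$, and let $0<\varepsilon\le1/2$. There is an exact convex rule with $|\alpha-1|\le\varepsilon$ and horizon

$$K=O\big(N+n^6\kappa\log(1/\varepsilon)\big),$$

with $\lceil3T\max_a\|A_a\|\rceil$ added in (CT). It satisfies

$$\mathbb E\|u^{(S)}-u_P\|^2\le9\sup_w\|U(w)e\|^2/S.$$

In (DT0), moreover, $\|U\|\le9\Lambda\big(\delta^{-1}+\sqrt\kappa\,\sup\|F\|\big)$, where $\Lambda=\max_{v\in\mathcal M^n}\|\Psi(v)\|$.

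*Proof.* Put $b=\lceil2048n^4\kappa\rceil$. Divide $D=n(n+1)b$ samples into groups $0,\dots,n$, each consisting of $b$ words of length $n$. Let $\hat\theta$ be the mean of the modes in group $0$, and put $R=G(\hat\theta)^\dagger$. Let row $i$ of $H$ be the average of row $i$ of $G(v)$ over the words $v$ in group $i$.

The rows of $H$ are independent of each other and of $R$, and $\mathbb EH=G(\theta)$. Determinants and cofactors are multilinear in the rows. Conditioning on $R$ therefore shows that

$$(\beta,V)=\operatorname{Sym}\big(\det(HR),\ R\operatorname{adj}(HR)\big)$$

satisfies (3.2) with $J=I$.

To bound this pair, fix the $D$ samples and permute them uniformly at random. Write $\mathbb E'$ for this average, and put $Z=H-G(\hat\theta)$. By multi-affinity, $G(\hat\theta)$ is the average of $G$ over all $n$-tuples drawn with replacement from group $0$. Hence a transposition changes $Z$ by at most $4M/b$ in Frobenius norm.

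Put $\tau^2=D(4M/b)^2$. A tuple drawn with replacement has a repeated index with probability at most $n/(2b)$. It follows that $\|\mathbb E'Z\|_F\le nM/b\le\tau$.

Expose the permutation one position at a time, as in [14]. The Doob martingales of $Z$ and $\|Z\|_F$ have increments bounded by $4M/b$. Orthogonality of the increments gives $\mathbb E'\|Z\|_F\le2\tau$. Our choice of $b$ gives $n\tau/\delta\le1/8$. By the Azuma–Hoeffding bound,

$$\mathbb E'e^{n\|Z\|_F/\delta}\le\exp\Big(\frac{2n\tau}\delta+\frac{n^2\tau^2}{2\delta^2}\Big)<\frac32.$$

Now $HR=I+ZR$ and $\|R\|\le1/\delta$. For any $n\times n$ matrix $X$,

$$|\det(I+X)-1|\le e^{n\|X\|}-1,\qquad\|\operatorname{adj}(I+X)\|\le e^{n\|X\|}.$$

Therefore $|\beta-1|\le1/2$ and $\|V\|\le3/(2\delta)$ for all values of the samples.

Take $j=\lceil\log_2(1/\varepsilon)\rceil$ independent copies, and form

$$(\beta^*,V^*)=\sum_{i\le j}(\beta^i,V^i)\prod_{l<i}(1-\beta^l).$$

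Then $1-\beta^*=\prod_i(1-\beta^i)$. So $|\beta^*-1|\le\varepsilon$ and $\|V^*\|\le3/\delta$. In (DT0), multiply $V^*$ on the right by $\Psi(v')$, with $n$ fresh samples $v'$, and take $L=n$. Lemma 3.5 gives the rule.

In (DT0), its construction gives $\|\tilde u\|\le3\Lambda\|x_0\|/\delta$ and $\|r\|\le\frac92\Lambda\sqrt\kappa\|x_0\|$. Division by $\alpha\ge1/2$ yields the bound on $U$.

Finally, the denominator in (2.3) is at least $S/2$. The vectors $\alpha(Ue-u_P)$ from different runs are independent and have mean zero. Since $u_P$ is the weighted mean, their second moment is at most $\frac32\mathbb E[\alpha\|Ue\|^2]\le\frac94\sup\|Ue\|^2$. This gives the variance bound. ∎

## 4 On Ensembles Generated by Column Sampling

In the column version of the scheme in [1, Section 4], each column is replaced by a signed multiple of one coordinate vector. The resulting modes are often singular.

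More generally, suppose each column of $[A_a,B_a]$ is drawn independently from its own finite set. A known column corresponds to a singleton. Then $\mathcal M$ is a product set, and only product laws occur. Independence lets us treat singular modes and arbitrary endpoints together. Part (a) below applies the determinantal idea of [6, 7].

**Theorem 4.1** *(Averaging under column sampling).* Consider discrete time and independent columns, with no invertibility assumption.

(a) Suppose that $G(w)$ has rank $n$ for every $w\in\mathcal M^K$. Let $P$ be a product law whose true system is reachable in $K$ steps. For almost every $R\in\mathbb R^{mK\times n}$, the rule

$$\alpha=\det(G(w)R),\qquad U(w)e=R\,(G(w)R)^{-1}\big(x_f-\Psi(w)x_0\big) \tag{4.1}$$

is exact at $P$. Its weights may have both signs.

(b) Suppose that, for some $N$, $G(\Theta)$ has rank $n$ for every $\Theta\in(\operatorname{conv}\mathcal M)^N$. Then some convex rule is exact at every product law, for arbitrary endpoints.

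(c) Suppose that $B$ is known, and that each column of $A_a$ has two possible values whose difference is outside the range of $B$. Then no uniform rule of any horizon is exact at all product laws, even for $x_f=0$.

*Proof.* Changing one column of one mode by a vector $c$ adds to the next state a multiple of $c$. The multiplier is one state or input coordinate. Hence $[\Psi,G]$ changes by

$$p(c)\,\ell, \tag{4.2}$$

where the column $p(c)$ is linear in $c$, and the row $\ell$ does not depend on $c$.

(a) For almost every $R$, the determinant in (4.1) is nonzero for all the finitely many runs and for the true system. By Cramer's rule, $\alpha$ and the entries of $\alpha Ue$ are linear combinations of determinants $\det([\Psi,G]C+C')$, with $C,C'$ fixed. By (4.2), these are affine in each sampled column. Independence shows that their expectations equal their values at the true system. Thus $u_P$ is the input (4.1) computed for that system.

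(b) We first construct positive weights as functions of $\theta$, and then estimate them.

Fix $\Theta\in(\operatorname{conv}\mathcal M)^N$ and a column position $j$. Let $\Theta'$ range over the points of this set that differ from $\Theta$ only there. Write $G=G(\Theta)$ and $G(\Theta')=G+p\ell$. Call a right inverse $R$ of $G$ *admissible* if

$$\det(G(\Theta')R)=1+\ell Rp>0\quad\text{for all such }\Theta'.$$

Admissible right inverses form a convex set, and this set is nonempty. Indeed, if $\ell$ is outside the row space of $G$, choose $R$ with $\ell R=0$. Otherwise $\ell=\eta G$ and $G(\Theta')=(I+p\eta)G$. Then $1+\ell Rp=1+\eta p$ never vanishes, so it is positive by connectedness.

The map $R\mapsto R+G^\dagger(I-GR)$ projects onto right inverses, continuously in $\Theta$. Since admissibility is an open condition, it gives local continuous admissible choices. A partition of unity gives a global one. Approximate this choice by a polynomial and project again. We obtain an admissible $R_j(\Theta)$ that is rational, with positive denominator.

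Start at $\Theta^0=(\theta,\dots,\theta)$, with $W^0=G(\Theta^0)^\dagger$. Let $\Theta^j$ have its first $j$ columns replaced by those of a sampled word $v\in\mathcal M^N$. Put $G^j=G(\Theta^j)$ and $R=R_j(\Theta^{j-1})$, and define

$$\omega_j=\det(G^jR)>0,\qquad W^j=W^{j-1}-\omega_j^{-1}R\,(G^j-G^{j-1})\,W^{j-1}.$$

Since $G^jRp=\omega_jp$, induction gives $G^jW^j=I$. Given the earlier columns, $p$ has mean zero. The conditional means of $\omega_j$ and $\omega_jW^j$ are therefore $1$ and $W^{j-1}$.

Let $\omega_v$ be the product of the $\omega_j$, and let $W_v$ be the final matrix. Then

$$\omega_v>0,\qquad G(v)W_v=I,\qquad\mathbb E\omega_v=1,\qquad\mathbb E[\omega_vW_v]=G(\Theta^0)^\dagger.$$

There are finitely many words $v$. Multiply all the $\omega_v$ and $\omega_vW_v$ by a common denominator that is positive on $\operatorname{conv}\mathcal M$. In affine coordinates on this hull, we get polynomials $q_v(\theta)>0$ and $Q_v(\theta)$ with $G(v)Q_v=q_vI$.

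Replace them by their symmetric unbiased statistics $\hat q_v,\hat Q_v$ of $D$ spare samples. This operation is linear, so $G(v)\hat Q_v=\hat q_vI$. Comparing sampling with and without replacement shows that $\hat q_v$ differs from $q_v$ at the empirical mean by $O(1/D)$, uniformly. Thus $\hat q_v>0$ for large $D$.

Rest at zero during the $D$ spare slots. Then apply $\hat Q_vx_f/\hat q_v$, with weight $\hat q_v$. This is a convex rule from $0$ to $x_f$, exact at every product law.

The hypothesis also gives Assumption 2.1 for (DT0). Since controllability is an open property, $\mathcal Z$ misses the convex hull. Theorem 3.1(a) thus gives an exact convex rule from $x_0$ to $0$. Concatenate the two rules and multiply their weights. They use independent samples, so exactness is preserved.

(c) Choose a real row vector $\eta$ with $\eta B=0$ that annihilates none of the $n$ differences. Give the two values of column $j$ the weights $1-z_j$ and $z_j$. For suitable real $z_j$, the resulting matrix satisfies $\eta A=\eta$.

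Exactness of a uniform rule is a polynomial identity on $z\in[0,1]^n$. It therefore holds for all real $z$. At the chosen point it gives $0=\eta x(K)=\eta x_0$ for all $x_0$, a contradiction. ∎

For $K=1$ and known $B$, the weight in (4.1) is constant. This explains why plain averaging succeeds in the case treated in [1].

## 5 Examples and Analysis

### 5.1 Optimality of the Horizon

In discrete time, take $A=I_2$, $0<\gamma\le1$, and the two modes

$$B=\begin{pmatrix}t&-\gamma\\ \gamma&t\end{pmatrix},\qquad t=\pm1.$$

Every system in the convex hull is reachable in one step. Here $\kappa=2(1+\gamma^2)/\gamma^2$. The set $\mathcal Z$ consists of $t=\pm i\gamma$, so $\nu=\sqrt{1+\gamma^2}$.

By Theorem 3.1, equal weights are impossible. Any exact rule with $|\alpha-1|\le\varepsilon\le1/2$ has

$$K\ge\frac{2\log(1/\varepsilon)}{\log(1+\gamma^2)}\ge\frac\kappa2\log(1/\varepsilon).$$

The dependence on $\kappa$ and $\varepsilon$ in Theorem 3.2 is therefore optimal.

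An exact convex rule is easy to write here. Identify $\mathbb R^2$ with $\mathbb C$, so that $B=t+i\gamma$. Let $\bar t$ be the mean of $D>1+\gamma^{-2}$ spare signs. To steer $x_0$ to zero, use

$$\alpha=\gamma^2+\frac{D\bar t^{\,2}-1}{D-1},\qquad \hat u(0)=-\frac{\bar t-i\gamma}{\alpha}\,x_0,\qquad \hat u(1)=-\frac{\hat x(1)}{t_1+i\gamma},$$

followed by zeros. The weighted mean of $\hat u(0)$ is $-x_0/(\mathbb Et+i\gamma)$. That of $\hat u(1)$ is zero.

### 5.2 A Two-Node Network

Apply column sampling to

$$A=\begin{pmatrix}p&-p'\\ 1-p&-(1-p')\end{pmatrix},\qquad B=\begin{pmatrix}2\\-1\end{pmatrix},$$

where $p,p'\in[0,1]$ are unknown. The first sampled column is a coordinate vector, and the second is the negative of one.

With $K=2$ and $R=I$, the weight (4.1) is the negative of $(1,2)A_{a_1}B\in\{3,4,5,6\}$. Averaging the unique two-step inputs with these four positive weights is exact for all $p,p'$. By Theorem 4.1(c), no horizon and no choice of sample inputs achieves this with equal weights.

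### 5.3 Singular and Nonlinear Modes

Theorem 3.1 cannot cover arbitrary singular modes and arbitrary targets together. Take $A=0$, $B\in\{I,\operatorname{diag}(2,3)\}$ and $x_f=(1,1)$. All runs and all systems in the convex hull are reachable in one step.

The last input of a run must be $(1,1)$ or $(1/2,1/3)$. For equally likely modes, the true system needs $(2/3,1/2)$. This point is not on the line through the other two, so no weights suffice.

For nonlinear systems, even an algorithmic analogue of Theorem 3.1(b) is impossible.

**Proposition 5.1** *(Undecidability for polynomial systems).* Let $f_0,f_1$ be polynomial maps with integer coefficients, and let $x_0$ be an integer vector. It is undecidable whether there are $K$ and inputs $U(w)$, $w\in\{0,1\}^K$, such that

- $U(w)$ steers $x(k+1)=f_{w_k}(x(k),u(k))$ from $x_0$ to $0$;
- for every $p\in[0,1]$, the mean of $U$ under i.i.d. Bernoulli$(p)$ modes does the same for $(1-p)f_0+pf_1$.

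*Proof.* Denef [15] proved that it is undecidable whether an equation $Q(t,y_1,\dots,y_m)=0$ with integer coefficients has a solution $y_i\in\mathbb R[t]$. Given $Q$, use the state $(c,z,y,r)$, starting at $(1,0,0,0)$. Define mode $a\in\{0,1\}$ by

$$c^+=0,\qquad z^+=ac,\qquad y^+=cu,\qquad r^+=r+z(1-z)\,Q(z,y).$$

A horizon below two is impossible. For $K\ge2$, every input steers every run to zero. The mean system reaches zero exactly when $p(1-p)\,Q(p,u(0))=0$.

The possible means of the first input are all the real polynomial vectors in $p$ of degree at most $K$. The required inputs therefore exist if and only if the equation has a solution. ∎

## 6 Conclusion

For sample reachable i.i.d. ensembles in the three settings of Section 2, one algebraic set decides whether sample controls can be averaged exactly. Positive weights are possible when it avoids the convex hull of the modes, and equal weights when it is empty. The quantity $\nu$ gives the exact rate at which the weights can approach equality.

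The general rules use symmetrization, and we make no claim about their running time. Efficient implementations, the best dependence of the horizon on dimension, and a criterion for general singular modes with arbitrary targets remain open.
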